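# Pathwise Peak Time-Windowed Risk Estimation: The Optimal Size of a State Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much memory must be added to a stochastic process to estimate the risk of its worst time window by occupation measures. Existing programs fix the window in advance, whereas here it is selected separately on each trajectory. We consider augmentations by one integrator and finitely many modes that work for every process. The least number of modes that achieves accuracy $\delta$ in expectation is $\exp(\Theta(\delta^{-1/2}))$, although tracking the window to the same accuracy takes $\exp(\Theta(\delta^{-1}))$ modes. We find the full trade-off between these regimes in terms of the size of the terminal reward, up to constant factors in the exponent. The construction gives linear programs for the mean and the expected shortfall of the worst window. The $\exp(\Omega(\delta^{-1/2}))$ lower bound extends to augmentations with continuous states and to their polynomial truncations.

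## 1 Introduction

A transmission line overheats if its average current is too large in some window of length $h$. The window responsible depends on the realization of the noise.

Miller, Schmid, Tacchi, Henrion, and Smith [1] study time-windowed risks of a state function $p$ along a process $x(t)\in X\subset\mathbb R^n$ with generator $\mathcal L$. They store the end of the window in one constant state, and obtain a Linear Program (LP) in measures on $n+2$ variables. The same augmentation serves every generator. Since the added state is constant, the window is chosen before the noise is seen. Moving the maximization over windows inside the risk measure $\mathcal R$ gives a different problem.

**Problem 1.1.** Given a horizon $T$ and a set $\mathcal P_0$ of initial laws, find
$$
P^*=\sup_{\mu_0\in\mathcal P_0}\mathcal R(M),\qquad M=\max_{t\in[h,T]}\frac1h\int_{t-h}^{t}p(x(t'))\,dt',
$$
where $x$ has generator $\mathcal L$ and $x(0)\sim\mu_0$.

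We ask how large an augmentation must be if it solves Problem 1.1 to accuracy $\delta$ for every generator.

The direct approach stores the last window at resolution $\delta$, which takes $\exp(O(1/\delta))$ modes. However, an occupation measure LP evaluates only expectations. Its terminal reward must be close to $M$ on average over the augmentation's own randomness, but may differ from $M$ by a much larger amount $\sigma$ on a single run. Theorem 3.2 shows that the least number of modes $D^*$ satisfies
$$
\ln D^*\asymp \frac1{\sqrt\delta}+\frac1{\delta\ln(e\sigma/\delta)} \tag{1}
$$
for fixed $T/h\ge2$.

Earlier augmentations for moving windows follow the window along each path. They include Markov chain embeddings of scan statistics [2] and Laguerre filters for moving averages [3]. In the sliding-window model of [4], Ben Basat et al. [5] prove that tracking a window of $W$ bits to additive error $\delta W$ takes $\Theta(1/\delta+\log W)$ bits, even with randomization. Their result is the counterpart of the case $\sigma=\delta$ of (1), and we do not claim that endpoint as new.

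Several of our tools come from complexity theory. Reductions from set disjointness are standard in streaming [6]. The approximate rank of disjointness on $N$ bits is $2^{\Theta(\sqrt N)}$ by [7, 8, 9]. The use of Chebyshev polynomials and Markov's inequality to approximate a union goes back to [10, 11], and the exponent $1/2$ also appears in quantum maximization of Lipschitz functions [12]. Degree–weight trade-offs for polynomials [13, 14] are the closest analogue of (1). Our lower bound must also cover modes that store arbitrary functions of the past. It uses a complex two-point inequality in the spirit of [15]; real hypercontractivity was applied to one-way communication in [16]. The reduction of randomness in Section 4.4 is Newman's argument [17].

The contributions, which to our knowledge are new, are:

- An augmentation of size $\exp(O(\delta^{-1/2}))$ for the worst window, together with LPs for its mean and expected shortfall.
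- Matching bounds (1) for every $\sigma\ge\delta$, with no logarithmic gap.
- A lower bound for every process-independent augmentation and basis of auxiliary functions.

Section 2 collects preliminaries. Section 3 defines the augmentations and states the main theorem. Sections 4 and 5 prove its upper and lower bounds. Section 6 gives the measure program, and Section 7 concludes. Two proofs are deferred to the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $[y]_+=\max(y,0)$ and $\langle f,\mu\rangle=\int f\,d\mu$. The set of finite nonnegative measures on $K$ is $\mathcal M_+(K)$. The indicator of a statement is $\mathbf 1[\cdot]$, and the imaginary unit is $\mathrm i$. Constants in $O_T(\cdot)$ depend only on $T$.

### 2.2 Risk Measures

For a random variable $V\in[0,1]$ and $\epsilon\in(0,1]$, the Expected Shortfall (ES) is [18]
$$
\mathrm{ES}_\epsilon(V)=\min_{\lambda\in[0,1]}\ \lambda+\epsilon^{-1}\mathbb E[V-\lambda]_+ . \tag{2}
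$$
The case $\epsilon=1$ is the mean.

### 2.3 Two Classical Inequalities

*Markov's inequality* [19]. A real polynomial $Q$ of degree at most $d$ satisfies $\max|Q'|\le(2d^2/l)\max|Q|$ on any interval of length $l$.

*Hoeffding's inequality* [20]. The average of $H$ independent copies of a variable in $[-B,B]$ differs from its mean by more than $\eta$ with probability at most $2\exp(-H\eta^2/(2B^2))$.

## 3 Pathwise Risk Setup

We rescale time so that $h=1$.

### 3.1 Example of Pathwise Risk

Let $T$ be an integer. Suppose that $p(x(t))$ is the indicator of one interval $[j,j+1)$, with $j$ uniform in $\{0,\dots,T-1\}$. Every fixed window has mean $1/T$, while $M=1$ on every trajectory. A bound for fixed windows can therefore understate the mean of the worst window by a factor of $T$.

### 3.2 Assumptions

- **A1.** Trajectories remain in $X$, and $p$ is measurable with values in $[0,1]$.
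- **A2.** The horizon satisfies $T\ge2$.

Any bounded $p$ can be rescaled to satisfy A1. A further assumption, needed only for the LP, appears in Section 6.

### 3.3 Monitors

A *signal* is a measurable function $u:[0,T]\to[0,1]$, such as $u(t)=p(x(t))$. Put $z(t)=\int_0^tu$, with $z(t)=0$ for $t<0$, and put $A(t)=z(t)-z(t-1)$. The function $A$ is 1-Lipschitz and is nondecreasing on $[0,1]$. Hence $M(u)=\max_{[0,T]}A$.

**Definition 3.1.** A *monitor* with $D$ modes consists of an initial law $\iota$ on $\{1,\dots,D\}$, times $0<t_1<\dots<t_m\le T$, stochastic matrices $\Pi_i(z)$ that are continuous in $z$, and a reward $g:\{1,\dots,D\}\to\mathbb R$. The mode jumps at time $t_i$ according to $\Pi_i(z(t_i))$, and its final value is $q_T$.

The monitor has *bias* at most $\delta$ and *spread* at most $\sigma$ if, for every signal $u$,
$$
|\mathbb E_u\,g(q_T)-M(u)|\le\delta,\qquad |g(q_T)-M(u)|\le\sigma\ \text{ almost surely}.
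$$
Here $\mathbb E_u$ averages over the monitor's randomness. The least number of modes of such a monitor is $D^*(\delta,\sigma)$.

**Theorem 3.2.** There are an absolute constant $c>0$ and, for each $T\ge2$, a constant $C_T$ such that for all $\delta\in(0,1/32]$ and $\sigma\in[\delta,\infty]$,
$$
c\left(\frac1{\sqrt\delta}+\frac1{\delta\ln(e\sigma/\delta)}\right)\le\ln D^*(\delta,\sigma)\le C_T\left(\frac1{\sqrt\delta}+\frac1{\delta\ln(e\sigma/\delta)}\right).
$$

*Table 1: Regimes of Theorem 3.2.*

| Spread $\sigma$ | $\delta$ | $1$ | $\exp(\delta^{-a})$, $0<a\le\frac12$ | $\infty$ |
|---|---|---|---|---|
| Order of $\ln D^*$ | $\delta^{-1}$ | $\delta^{-1}/\ln(1/\delta)$ | $\delta^{a-1}$ | $\delta^{-1/2}$ |

With unrestricted spread, a long horizon costs only a polynomial factor.

**Proposition 3.3.** There is an absolute constant $C$ such that $\ln D^*(\delta,\infty)\le C(\delta^{-1/2}+\ln T)$ for all $\delta\in(0,1/32]$ and $T\ge2$.

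*Proof.* See Appendix B. ∎

## 4 Monitor Construction

Fix integers $N\ge1$ and $1\le k\le\sqrt N$. The monitor keeps a coarse record that locates $M$ within $O(k/N)$. It also examines $O_T(k)$ short pieces of the signal, at random positions and resolutions. A polynomial in the results reduces the bias to $O(1/N)$.

### 4.1 Quantization

Let $t_i=i/N$ and $m=\lfloor NT\rfloor$. The monitor holds a counter with $Z_0=0$. At time $t_i$ it sets $Z_i=Z_{i-1}+1$ with probability $\min(1,[Nz(t_i)-Z_{i-1}]_+)$, and otherwise sets $Z_i=Z_{i-1}$.

By induction, $|Z_i-Nz(t_i)|<1$. Indeed, the hypothesis at $i-1$ gives $Nz(t_i)-Z_{i-1}\in(-1,2)$, and the update returns the difference to $(-1,1)$.

Extend the sequence by $Z_i=0$ for $i<0$ and $Z_i=Z_m$ for $i>m$. Put $W_i=Z_i-Z_{i-N}$ and $W^*=\max_{i\ge0}W_i$. This maximum is attained at some $i^*\le m$. We have $|W_i-NA(t_i)|<2$ for $0\le i\le m$, and $A$ is 1-Lipschitz, so
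$$
|W^*-NM|\le3. \tag{3}
$$

For an integer *resolution* $r\ge1$ and $i\ge0$, define
$$
U^r_i=\lfloor Z_{ri}/r\rfloor,\qquad \bar U^r_i=\lfloor Z_{ri-N}/r\rfloor,\qquad W^r_i=U^r_i-\bar U^r_i .
$$
Both $U^r$ and $\bar U^r$ start at $0$ and have increments in $\{0,1\}$. Their increments are therefore determined by their parities, and $W^r$ moves by at most one per step. Also $|rW^r_i-W_{ri}|<r$. Since $W$ moves by at most one per step,
$$
rW^r_i<W^*+r\ \text{ for all } i,\qquad rW^r_{\lfloor i^*/r\rfloor}>W^*-2r. \tag{4}
$$

The *coarse record* consists of the parities of $U^k_i$ and $\bar U^k_i$ for $1\le i\le m/k$. It has at most $2m/k$ bits and determines
$$
L=\Big[k\max_{0\le i\le m/k}W^k_i-k\Big]_+ .
$$
By (4),
$$
L\le W^*\le L+3k. \tag{5}
$$

For an integer level $\ell\ge1$, call $i$ an *$r$-witness for $\ell$* if $W^r_i=\lceil\ell/r\rceil+1$.

**Lemma 4.1.** If $\ell>W^*$, there is no $r$-witness for $\ell$. If $\ell\le W^*-4r$, there is one with $i\le m/r$.

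*Proof.* A witness has $rW^r_i\ge\ell+r$, so (4) gives $W^*>\ell$. If $\ell\le W^*-4r$, then (4) gives
$$
rW^r_{\lfloor i^*/r\rfloor}>\ell+2r>r(\lceil\ell/r\rceil+1).
$$
The sequence $W^r$ starts at $0$ and moves by at most one, so it takes the required value at an earlier index. ∎

### 4.2 Probes

Let $w=\lceil N/k^2\rceil$. A *probe* is a pair $(j,i_0)$, where $j\ge0$, $r=4^j\le k$, and $i_0$ is a multiple of $w$ in $[0,m/r]$. It *detects* $\ell$ if one of the indices $i_0,\dots,i_0+w-1$ is an $r$-witness for $\ell$.

Storing the counter values at the start of each probe would cost a logarithmic factor when $w$ is small. The next lemma avoids that cost.

**Lemma 4.2.** For each probe there is a randomized record of at most $6w$ bits with the following property. The record and its random seed determine numbers $Y(\ell)\in[-2,2]$ such that, for every sequence $Z$ and every level $\ell$,
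$$
\mathbb E\,Y(\ell)=\mathbf 1[\text{the probe detects }\ell].
$$
Each recorded bit is a function of the seed and of the counter at one predetermined time.

*Proof.* Record the parities of $U^r_i$ and $\bar U^r_i$ at the $w$ indices of the probe. Record also the residues of $U^r_{i_0}$ and $\bar U^r_{i_0}$ modulo $w$. This takes $2w+2\lceil\log_2w\rceil\le4w-2$ bits.

Let $J=\lfloor U^r_{i_0}/w\rfloor$ and $\bar J=\lfloor\bar U^r_{i_0}/w\rfloor$. On the probe,
$$
W^r_i=w(J-\bar J)+\Delta_i,
$$
where the integers $\Delta_i$ are determined by the record. Any two of them differ by at most $w-1$. Hence there is at most one integer $J_\ell$ for which $\lceil\ell/r\rceil+1-wJ_\ell$ is one of the $\Delta_i$. The probe detects $\ell$ exactly when $J_\ell$ exists and equals $J-\bar J$.

The seed consists of an angle $\vartheta$ uniform in $[0,2\pi)$ and four independent uniform thresholds. Use the thresholds to generate $\xi,\xi'\in\{\pm1\pm\mathrm i\}$ that are independent given $\vartheta$, with conditional means $e^{\mathrm i\vartheta J}$ and $e^{-\mathrm i\vartheta\bar J}$. Recording them takes four bits. Put
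$$
Y(\ell)=\operatorname{Re}\big(\xi\xi'e^{-\mathrm i\vartheta J_\ell}\big)
$$
if $J_\ell$ exists, and $Y(\ell)=0$ otherwise. In the first case $|Y(\ell)|\le2$, and
$$
\mathbb E\,Y(\ell)=\mathbb E\cos\big(\vartheta(J-\bar J-J_\ell)\big)=\mathbf 1[J-\bar J=J_\ell].\qquad∎
$$

### 4.3 Polynomial Amplification

Give the probe $(j,i_0)$ the weight $2^j$. The total weight is at most
$$
\sum_{j:\,4^j\le k}2^j\Big(\frac m{4^jw}+1\Big)\le2Tk^2+2\sqrt k\le d^2,\qquad d:=\lceil\sqrt{3T}\,k\rceil .
$$
The factorization of the Chebyshev polynomial of the second kind gives, for $\omega=\sin^2\alpha$,
$$
\Big(\frac{\sin d\alpha}{\sin\alpha}\Big)^2=4^{d-1}\prod_{s=1}^{d-1}\Big(\sin^2\frac{s\pi}d-\omega\Big). \tag{6}
$$
Let $S=3(d-1)$, and let $\omega_1,\dots,\omega_S$ list the roots in (6) three times each. Then
$$
\Phi(\omega):=\prod_{s=1}^S\Big(1-\frac\omega{\omega_s}\Big)=\Big(\frac{\sin d\alpha}{d\sin\alpha}\Big)^6 .
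$$
Thus $\Phi(0)=1$, and $0\le\Phi(\omega)\le\min\big(1,(d^2\omega)^{-3}\big)$ on $(0,1]$.

Draw $S$ independent probes with probabilities proportional to their weights, and give them independent seeds. Define
$$
\Theta(\ell)=\prod_{s=1}^S\Big(1-\frac{Y_s(\ell)}{\omega_s}\Big).
$$
Setting $\omega=0$ in (6) gives $\prod_s\omega_s^{-1}\le4^S$. Therefore
$$
|\Theta(\ell)|\le\prod_s\frac3{\omega_s}\le B:=12^S. \tag{7}
$$

**Lemma 4.3.** For every sequence $Z$,
$$
\sum_{\ell=L+1}^{L+3k}\big|\mathbb E\,\Theta(\ell)-\mathbf 1[\ell>W^*]\big|\le28.
$$

*Proof.* By independence, $\mathbb E\,\Theta(\ell)=\Phi(\rho_\ell)$, where $\rho_\ell$ is the probability that one random probe detects $\ell$. If $\ell>W^*$, then $\rho_\ell=0$ and the term vanishes. The levels with $0\le W^*-\ell<4$ contribute at most $4$.

Suppose that $4^{j+1}\le W^*-\ell<4^{j+2}$. By (5), $W^*-\ell<3k$, so $4^j\le k$. By Lemma 4.1, some probe of weight $2^j$ detects $\ell$. Hence $d^2\rho_\ell\ge2^j$ and $\Phi(\rho_\ell)\le8^{-j}$. There are at most $12\cdot4^j$ such levels, and $\sum_{j\ge0}12\cdot4^j8^{-j}=24$. ∎

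### 4.4 Counting the Modes

**Proposition 4.4.** There is a monitor with $\ln D=O_T(N/k)$ that has, for each 1-Lipschitz function $f:\mathbb R\to\mathbb R$, a reward $g_f$ satisfying
$$
|\mathbb E_u\,g_f(q_T)-f(M(u))|\le\frac{34}N,\qquad |g_f(q_T)-f(M(u))|\le\frac{9kB}N
$$
for every signal $u$.

*Proof.* A *full seed* specifies the $S$ probes and their seeds. Draw a list of
$$
H=\lceil2k^2B^2\ln(12k2^m)\rceil
$$
independent full seeds. There are at most $2^m$ sequences $Z$, each with $3k$ relevant levels. Apply Hoeffding's inequality with (7) and take a union bound. With probability at least $1/2$, the list average of $\Theta(\ell)$ is within $1/k$ of its mean in all these cases. Fix such a list. For a uniform element of the list, Lemma 4.3 holds with $31$ in place of $28$.

The mode consists of an index into the list, the counter, the coarse record, and the $S$ probe records. The index is drawn uniformly at time $0$ and is independent of $Z$. Each bit is written when the counter value it needs is current. Bits that need $Z_i$ with $i\le0$ or $i\ge m$ are written at time $0$ or $t_m$, respectively. The only randomness after time $0$ is the counter update, so the transition matrices are continuous in $z$.

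We have $S=O_T(k)$, $w\le2N/k^2$, and $k\le\sqrt N\le N/k$. Therefore
$$
\log_2D\le\log_2H+\log_2(m+1)+\frac{2m}k+6wS=O_T(N/k).
$$

Let $f_\ell=f(\ell/N)-f((\ell-1)/N)$, so that $|f_\ell|\le1/N$. The final mode determines
$$
g_f=f(L/N)+\sum_{\ell=L+1}^{L+3k}f_\ell\,\big(1-\Theta(\ell)\big). \tag{8}
$$
By (5),
$$
g_f-f(W^*/N)=\sum_{\ell=L+1}^{L+3k}f_\ell\,\big(\mathbf 1[\ell>W^*]-\Theta(\ell)\big).
$$
Given $Z$, this sum has mean at most $31/N$ in absolute value. It never exceeds $3k(1+B)/N$ in absolute value. Both claims now follow from (3). ∎

*Proof of the upper bound in Theorem 3.2.* Choose $C_1\ge4$, depending only on $T$, such that $9kB\le e^{C_1k}$ for all $k\ge1$. Apply Proposition 4.4 with $f$ the identity and
$$
N=\lceil e^{C_1}/\delta\rceil,\qquad k=\min\Big(\lfloor\sqrt N\rfloor,\ 1+\big\lfloor C_1^{-1}\ln(\sigma/\delta)\big\rfloor\Big).
$$
The bias is at most $34/N\le\delta$, and the spread is at most $e^{C_1k}/N\le\sigma$. Finally,
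$$
\frac Nk\le2\sqrt N+\frac{(1+C_1)N}{\ln(e\sigma/\delta)}.\qquad∎
$$

## 5 Lower Bounds

### 5.1 A Family of Signals

Let $a,b\in\{0,1\}^N$ and $\tau=1/(2N)$. Split each of $[0,1)$ and $[1,2)$ into $N$ equal cells. A cell is *early* if the signal is $1$ on its first half and $0$ on its second half. It is *late* in the opposite case.

Every cell of the signal $u_{a,b}$ is early or late. Cell $i$ of $[0,1)$ is late exactly when $a_i=1$. Cell $i$ of $[1,2)$ is early exactly when $b_i=1$. The signal vanishes from time $2$ onward.

On $[1,2]$, the average $A$ equals $1/2$ at cell boundaries. It equals $1/2+\tau(a_i+b_i-1)$ at the midpoint of cell $i$, and is affine between these points. It is nonincreasing after time $2$. Consequently
$$
M(u_{a,b})=\tfrac12+\tau I(a,b),\qquad I(a,b)=\mathbf 1[a_i=b_i=1\text{ for some }i]. \tag{9}
$$
Moreover $z(1)=1/2$ for every $a$, so the integrator retains no information about $a$.

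### 5.2 Factorizations of the Intersection Matrix

For $\theta\in\mathbb C$ and $f:\{0,1\}\to\mathbb C$, define
$$
K_\theta f(1)=(1-\theta)f(0)+\theta f(1),\qquad K_\theta f(0)=\frac{(1+\theta)f(0)+(2-\theta)f(1)}3 .
$$
Below, $\mathbb E_a$ averages over uniform bits. The average $\mathbb E_b$ is over independent bits that equal $1$ with probability $1/4$.

**Lemma 5.1.** If $0<\kappa\le1$ and $|\theta|\le\kappa/15$, then every $f:\{0,1\}^N\to\mathbb C$ satisfies
$$
\mathbb E_b|K_\theta^{\otimes N}f(b)|^{1+\kappa}\le\mathbb E_a|f(a)|^{1+\kappa}.
$$

*Proof.* See Appendix A. ∎

**Theorem 5.2.** Let $D\ge2$, and let $V$ be a real matrix with $|V(a,b)-I(a,b)|\le1/8$ for all $a,b$.

1. If $V$ has rank at most $D$, then $N\le10^5(\log_2D)^2$.
2. Suppose that $V(a,b)=\sum_{q=1}^DP_q(a)G_q(b)$, where $P_q\ge0$, $\sum_qP_q=1$, and $|G_q|\le\Gamma$ with $\Gamma\ge2$. Then $N\le10^5\log_2D\,\log_2\Gamma$.

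Up to its constant, Part 1 follows from Razborov's work [7]. The argument below proves both parts.

*Proof.* If $\Gamma>D$, Part 2 follows from Part 1. We therefore assume $\Gamma\le D$ in Part 2, and we set $\Gamma=D$ in Part 1. Put $\kappa=\ln\Gamma/\ln D$ and $R=\kappa/15$. Define the polynomial
$$
F(\theta)=\mathbb E_b\big[(K_\theta^{\otimes N}V(\cdot,b))(b)\big].
$$

*Real values.* For $\theta\in[0,1]$, the operator $K_\theta$ is a conditional expectation of $a_i$ given $b_i$. The pairs $(a_i,b_i)$ are independent, and each equals $(1,1)$ with probability $\theta/4$. Hence
$$
\big|F(\theta)-1+(1-\theta/4)^N\big|\le\tfrac18 . \tag{10}
$$

*Complex values.* For any factorization $V=\sum_qP_qG_q$ and any $|\theta|\le R$, Lemma 5.1 gives
$$
|F(\theta)|\le\sum_q\|G_q\|_\infty\big(\mathbb E_a|P_q|^{1+\kappa}\big)^{1/(1+\kappa)}. \tag{11}
$$
In Part 2 we have $P_q^{1+\kappa}\le P_q$ and $\sum_q\mathbb E_aP_q=1$. By concavity, (11) is at most $\Gamma D^{\kappa/(1+\kappa)}\le\Gamma^2$.

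In Part 1, take for the $G_q$ rows of $V$ that form a basis of its row space and have maximal volume. By Cramer's rule, every row is a combination of these with coefficients $|P_q(a)|\le1$. Then (11) is at most $9D/8\le\Gamma^2$.

In both cases $|F|\le\Gamma^2$ on the disc $|\theta|\le R$.

*Comparison.* Let $Q$ be the Taylor polynomial of $F$ at $0$ of order
$$
d=\lceil\log_2(16\Gamma^2)\rceil\le7\log_2\Gamma .
$$
Cauchy's estimates give $|F-Q|\le\Gamma^22^{-d}\le1/16$ on $[0,R/2]$. By (10), $|Q|\le2$ on this interval, so Markov's inequality gives $|Q'|\le8d^2/R$.

If $NR\ge8$, then $4/N\in[0,R/2]$. By (10), $F(4/N)\ge1/2$ and $F(0)\le1/8$. Thus
$$
\frac14\le Q(4/N)-Q(0)\le\frac{32d^2}{NR}.
$$
This gives $NR\le128d^2$, which also holds if $NR<8$. It follows that
$$
N\le15\cdot128\cdot49\,\log_2D\,\log_2\Gamma\le10^5\log_2D\,\log_2\Gamma.\qquad∎
$$

*Proof of the lower bound in Theorem 3.2.* A monitor must distinguish $u\equiv0$ from $u\equiv1$, so $D\ge2$. Take $N=\lfloor1/(16\delta)\rfloor\ge1/(32\delta)$. Then $\tau\ge8\delta$.

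Run the monitor on $u_{a,b}$. Let $P_q(a)$ be the probability that it is in mode $q$ at time $1$, after any jump at that time. Given this mode, the law of $q_T$ depends only on $b$, because $z$ does not depend on $a$ during $[1,T]$. Put
$$
G_q(b)=\tau^{-1}\Big(\mathbb E\big[g(q_T)\mid\text{mode }q\text{ at time }1\big]-\tfrac12\Big),
$$
with $G_q=0$ if no $a$ reaches $q$.

By (9), the matrix $\sum_qP_qG_q$ is within $\delta/\tau\le1/8$ of $I$. It has rank at most $D$, so Part 1 of Theorem 5.2 gives $\log_2D\ge\sqrt{N/10^5}$.

If $\sigma<\infty$, then $|G_q|\le1+\sigma/\tau\le e\sigma/\delta$. Part 2 gives $\log_2D\ge N/(10^5\log_2(e\sigma/\delta))$. Averaging the two bounds proves the claim. ∎

### 5.3 Continuous States and Auxiliary Functions

The exponent $\delta^{-1/2}$ is not a consequence of using finitely many modes. Let $y(t)$ be any augmentation driven by the signal and by independent noise, such that the law of $y(t)$ depends only on $u|_{[0,t)}$. Its state space may be infinite-dimensional. Suppose that its reward satisfies $\mathbb E_u\,g(y(T))\ge M(u)$ for every signal.

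Fix bounded measurable functions $\phi_1,\dots,\phi_D$. A *certificate* for a process $x$ is an auxiliary function
$$
v(t,x,y)=\sum_{j=1}^Dv_j(t,x)\phi_j(y)
$$
such that $v(T,x,y)\ge g(y)$ and $v(t,x(t),y(t))$ is a supermartingale in the filtration of $(x,y)$. These are the conditions that the dual of an occupation measure LP enforces. The coefficients $v_j$ are unrestricted. The *value* $\mathbb E\,v(0,x(0),y(0))$ of a certificate is an upper bound on $\mathbb EM$.

**Theorem 5.3.** Let $\delta\le1/48$. Suppose that every finite-state Markov chain, with any time step, initial law, and function $p$ satisfying A1, has a certificate of value at most $\mathbb EM+\delta$. Then
$$
10^5\big(\log_2(D+1)\big)^2\ge\lfloor1/(48\delta)\rfloor .
$$

*Proof.* Take $N=\lfloor1/(48\delta)\rfloor$, so that $\tau\ge24\delta$. Let $E$ be the span of the functions $a\mapsto\mathbb E_{u_{a,b}}\phi_j(y(1))$. This space does not depend on $b$.

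Fix $b$ and a law $\mu$ of full support for $a$. Let $x$ be a shift register with time step $\tau$, held constant between steps. It initially contains the $4N$ half-cell values of $u_{a,b}$. Each step discards the first entry and appends a zero, and $p$ reads the first entry.

The state $x(1)$ depends only on $b$. Hence the function $V_b(a)=\mathbb E[v(1,x(1),y(1))\mid a]$ belongs to $E$. Since $x(0)$ determines $a$, the supermartingale property gives
$$
V_b(a)\ge M(u_{a,b})\ \text{ for all }a,\qquad\langle V_b-M(u_{\cdot,b}),\mu\rangle\le\delta. \tag{12}
$$

Let $\mathcal K$ be the convex set of nonnegative functions in $E-M(u_{\cdot,b})$. We claim that some member of $\mathcal K$ is everywhere less than $3\delta$. Otherwise, a hyperplane separates $\mathcal K$ from the open orthant of functions less than $3\delta$. This gives a probability vector $\mu'$ with $\langle f,\mu'\rangle\ge3\delta$ on $\mathcal K$. The average $\mu$ of $\mu'$ and the uniform law then has $\langle f,\mu\rangle\ge3\delta/2$ on $\mathcal K$, contradicting (12).

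For each $b$ we can therefore choose $V_b\in E$ within $3\delta$ of $M(u_{\cdot,b})$. The matrix $(V_b(a)-1/2)/\tau$ has rank at most $D+1$ and is within $1/8$ of $I$. Part 1 of Theorem 5.2 applies. ∎

**Remark 1.** Polynomials of degree at most $k\ge2$ in $n_y$ bounded added states have $D\le(k+1)^{n_y}$. By Theorem 5.3, the worst-case error of such a truncation is $\Omega((n_y\ln k)^{-2})$. This covers moment–sum-of-squares relaxations built on any process-independent filter.

## 6 Pathwise Risk Programs

### 6.1 Measure Program

The pair $(x,z)$ has generator $\hat{\mathcal L}=\mathcal L+p(x)\partial_z$, where $\mathcal L$ includes the time derivative. Its Liouville equation on $[t,t']$ relates an initial measure $\nu$, a terminal measure $\nu'$, and an occupation measure $\mu$:
$$
\langle v(t',\cdot),\nu'\rangle=\langle v(t,\cdot),\nu\rangle+\langle\hat{\mathcal L}v,\mu\rangle\qquad\forall v\in\operatorname{dom}\hat{\mathcal L}. \tag{13}
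$$
We assume that this equation determines the process.

- **A3.** For $0\le t<t'\le T$ and each $\nu\in\mathcal M_+(X\times[0,t])$, the terminal and occupation measures of $(x,z)$ are the unique nonnegative solution of (13).

Let $\mathcal P_0$ be a single law, or the set of all laws on some $X_0\subseteq X$. Take the monitor of Proposition 4.4 with $N=\lceil34/\delta\rceil$ and $k=\lfloor\sqrt N\rfloor$. Write $g_\lambda$ for the reward (8) associated with $f=[\,\cdot-\lambda]_+$.

**Problem 6.1.** Find a scalar $\gamma$, a law $\mu_0\in\mathcal P_0$, jump measures $\nu^\pm_{i,q}\in\mathcal M_+(X\times[0,T])$, and occupation measures $\mu_{i,q}\in\mathcal M_+([t_{i-1},t_i]\times X\times[0,T])$ that solve
$$
\begin{aligned}
p^*=\sup\ \ &\gamma\\
\text{s.t.}\ \ &\nu^+_{0,q}=\iota(q)\,\mu_0\ \text{ placed at }z=0&&\forall q,\\
&(\nu^+_{i-1,q},\ \nu^-_{i,q},\ \mu_{i,q})\text{ satisfies (13) on }[t_{i-1},t_i]&&\forall i,q,\\
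&\nu^+_{i,q'}=\textstyle\sum_q\Pi_i(z)_{qq'}\,\nu^-_{i,q}&&\forall i,q',\\
&\gamma\le\lambda+\epsilon^{-1}\textstyle\sum_qg_\lambda(q)\langle1,\nu^+_{m,q}\rangle&&\forall\lambda\in\{0,\tfrac1N,\dots,1\}.
\end{aligned}
$$

**Theorem 6.2.** Under A1–A3 and with $\mathcal R=\mathrm{ES}_\epsilon$, we have $|p^*-P^*|\le\delta/\epsilon$. In particular, the error for the mean is at most $\delta$.

*Proof.* Fix $\mu_0$. By A3 and induction on $i$, the first three constraints have exactly one solution. In it, $\nu^+_{i,q}$ is the law of $(x(t_i),z(t_i))$ restricted to the event that the mode after the jump is $q$.

The sum in the last constraint is therefore $\mathbb E\,g_\lambda(q_T)$. Conditioning on the signal and applying Proposition 4.4 shows that it is within $\delta$ of $\mathbb E[M-\lambda]_+$ for every $\lambda$.

By (8), $g_\lambda$ is affine in $\lambda$ between consecutive multiples of $1/N$. The minimum over the grid thus equals the minimum over $[0,1]$. By (2), the largest feasible $\gamma$ is within $\delta/\epsilon$ of $\mathrm{ES}_\epsilon(M)$. Taking the supremum over $\mu_0$ completes the proof. ∎

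### 6.2 Computational Complexity

Problem 6.1 has $O(mD)=\exp(O_T(\delta^{-1/2}))$ measures. Each involves at most the $n+2$ variables $(t,x,z)$, which is the same number of variables as in [1]. The value $p^*+\delta/\epsilon$ is a valid upper bound on $P^*$.

The rewards have size $\exp(O_T(\delta^{-1/2}))$, so it suffices to know the terminal masses to $O_T(\delta^{-1/2})$ digits. Theorem 3.2 shows that rewards of this exponential order are necessary for a monitor of the smallest order of size. The constants have not been optimized, and we do not claim a numerical advantage at moderate accuracy.

## 7 Conclusion

Selecting the time window on each trajectory forces a process-independent augmentation to have size $\exp(\Theta(\delta^{-1/2}))$. This is far smaller than the size needed to track the window. The saving comes from large terminal rewards that cancel in expectation, and Theorem 3.2 determines how reward size trades against memory.

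All lower bounds here concern the worst case over processes. They do not exclude smaller programs tailored to one generator. The best exponent for Hölder continuous signals, such as those produced by diffusions, remains open, as does the best dependence on $T$ when the spread is bounded.

## Appendix A: Proof of the Contraction in Lemma 5.1

The exponents on the two sides agree, so the inequality can be applied to one coordinate at a time. It suffices to treat $N=1$.

Write $f(0)=\alpha+\beta$, $f(1)=\alpha-\beta$, and $\rho=1-2\theta$. The case $\beta=0$ is trivial, so assume $\beta\ne0$. Let $\varphi(v)=|v|^{1+\kappa}$ on $\mathbb C=\mathbb R^2$. We must show that
$$
\Psi(\rho):=\tfrac14\varphi(\alpha+\rho\beta)+\tfrac34\varphi(\alpha-\rho\beta/3)\ \le\ \Psi_0:=\tfrac12\varphi(\alpha+\beta)+\tfrac12\varphi(\alpha-\beta).
$$
Put $R=|\alpha|+|\beta|$ and $\zeta=(1+\kappa)R^{\kappa-1}|\beta|^2$.

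### A.1 The Gap at $\rho=1$

The function $\varphi$ is continuously differentiable. Away from $0$, its Hessian has least eigenvalue $\kappa(1+\kappa)|v|^{\kappa-1}$. Hence $\varphi(v)-\frac12\kappa(1+\kappa)R^{\kappa-1}|v|^2$ is convex on $|v|\le R$.

The law with mass $1/3$ at $\alpha+\beta$ and mass $2/3$ at $\alpha-\beta$ has mean $\alpha-\beta/3$ and variance $8|\beta|^2/9$. Jensen's inequality gives
$$
\Psi_0-\Psi(1)=\tfrac34\Big(\tfrac13\varphi(\alpha+\beta)+\tfrac23\varphi(\alpha-\beta)-\varphi(\alpha-\beta/3)\Big)\ge\frac{\kappa\zeta}3. \tag{14}
$$

### A.2 Perturbation of $\rho$

For $|v|\ge|v'|>0$,
$$
\big||v|^{\kappa-1}v-|v'|^{\kappa-1}v'\big|\le|v|^{\kappa-1}|v-v'|+|v'|^\kappa-|v|^{\kappa-1}|v'|\le2|v|^{\kappa-1}|v-v'|,
$$
where the last step uses $|v'|^\kappa\le|v|^\kappa$. By symmetry and continuity, whenever $\Lambda=\max(|v|,|v'|)>0$,
$$
|\nabla\varphi(v)-\nabla\varphi(v')|\le2(1+\kappa)\Lambda^{\kappa-1}|v-v'|.
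$$

Let $|\rho-1|\le1/4$, and take $v=\alpha+\rho\beta$ and $v'=\alpha-\rho\beta/3$. Then $\alpha=(v+3v')/4$ and $\rho\beta=3(v-v')/4$. It follows that $|\alpha|\le\Lambda$ and $|\beta|\le2\Lambda$, so $\Lambda^{\kappa-1}\le3R^{\kappa-1}$. Thus
$$
|\nabla\Psi(\rho)|=\frac{|\beta|}4\,|\nabla\varphi(v)-\nabla\varphi(v')|\le2|\rho|\zeta\le\frac52\zeta .
$$
The hypothesis gives $|\rho-1|\le2\kappa/15<1/4$. Integrating along the segment from $1$ to $\rho$ yields $\Psi(\rho)-\Psi(1)\le\kappa\zeta/3$. Together with (14), this proves the lemma. ∎

## Appendix B: Proof of the Horizon Bound in Proposition 3.3

Use the counter of Section 4.1 with $N=\lceil33/\delta\rceil$, and omit the coarse record. Draw one level $\ell$ uniformly from $\{1,\dots,N\}$ and store it. Note that $0\le W^*\le N$.

*Groups of probes.* Take $w=1$ and allow all resolutions $4^j\le N$. Let $K=\lfloor T\rfloor+1$. For $s=0,\dots,K-1$, group $s$ consists of the probes with $sN\le4^ji_0<(s+1)N$. Every probe belongs to a group. Each group is nonempty and has weight at most
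$$
\sum_{j:\,4^j\le N}2^j\Big(\frac N{4^j}+1\Big)\le4N.
$$
Put $d=\lceil2\sqrt N\rceil$, and define $S$ and $B$ as in Section 4.3. Form independent products $\Theta_s(\ell)$, each from $S$ probes drawn within group $s$.

Given $Z$ and $\ell$, each product has mean in $[0,1]$. All these means equal $1$ if $\ell>W^*$. At least one is at most $8^{-j}$ if $W^*-\ell\ge4^{j+1}$. The count in Lemma 4.3 therefore gives
$$
\Big|\sum_{\ell=1}^N\Big(1-\prod_s\mathbb E\,\Theta_s(\ell)\Big)-W^*\Big|\le28. \tag{15}
$$

*Finite seed lists.* By Hoeffding's inequality and a union bound, each group has a list of
$$
H=\lceil2B^2N^2K^2\ln(4N2^m)\rceil
$$
full seeds that reproduces $\mathbb E\,\Theta_s(\ell)$ within $1/(NK)$ for all $Z$ and $\ell$. Use an independent uniform element of each list. Each product in (15) then changes by at most $(1+1/(NK))^K-1\le2/N$. Hence (15) holds with $30$ in place of $28$.

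*Memory.* Group $s$ reads $Z_i$ only for $(s-1)N\le i<(s+1)N$. Intersect this range with $[0,m]$, and draw the group's seed when the range begins. When it ends, replace the seed and the records by one random sign with mean $\Theta_s(\ell)/B$. Retain only the product $\chi$ of these signs.

At most three groups occupy memory at once. Including the counter, the level, and $\chi$, the mode takes
$$
O(S+\log H+\log m+\log N)=O(\sqrt N+\log T)
$$
bits.

*Reward.* Take $g=1-B^K\chi$. Given $Z$, its mean is $N^{-1}\sum_{\ell=1}^N\big(1-\prod_s\mathbb E\,\Theta_s(\ell)\big)$, which is within $30/N$ of $W^*/N$. By (3), the bias is at most $33/N\le\delta$. ∎
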